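# Deep Structured Teams with Coded Sharing: Exact High-Resolution Rate for Almost Every Equivariant Linear Quadratic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quadratic deep structured team attains the centralized optimum when its deep states are shared. We determine how much of this information is necessary. Consider a fixed discrete-time team with positive definite weights, nondegenerate Gaussian noise, and a risk-neutral or well-posed risk-sensitive finite-horizon cost. We associate with a feedback gain an index $\nu$, the value of a linear program over subspaces. Every strategy within $\Delta$ of the centralized optimum must broadcast at least $(\nu/2-o(1))\log(1/\Delta)$ bits per step as $\Delta\to0$, where $\nu$ is averaged over the optimal gains. In every equivariance class, and for almost every plant in it, a memoryless code attains this bound by sharing linear regressions modulo one.

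When all local states and actions have the same dimension, the deep states of a generic team are incompressible exactly when the agents split into two groups whose influence factors each span all features. For scalar agents, quantized linear regressions are within a factor of two of the optimal rate to leading order, and a supply-chain example shows that this factor cannot be lowered. The rate formula is extended to the risk-neutral infinite-horizon cost, in discrete time and, for instantaneous control laws, in continuous time.

**Index Terms.** Networked systems, deep structured teams, equivariance, rate-cost trade-off, interference alignment.

## I. Introduction

In a large networked system, the optimal action of an agent typically depends on the state of every other agent. Arabneydi and Aghdam [1] showed that symmetry can remove most of this burden. Starting from equivariant and partially equivariant systems, they introduced linear quadratic deep structured teams. They proved by a gauge transformation that each agent needs only its own state and a few linear regressions of all states, called deep states.

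This leaves open whether less information would do. Counting real numbers cannot settle the question, because one real number can encode many. We therefore count bits, and ask how fast their number must grow as the loss relative to the centralized optimum tends to zero.

For a single controller, the trade-off between rate and cost has been studied in depth [2], [3], recently with decoder side information and several sensors [4], [5]. A team has many decoders. They all hear the same message, but each has its own side information and needs its own function of the state.

Over finite fields, the static version of this problem is called linear computation broadcast, and it contains index coding. Its capacity is known for two and three users [6], [7], and a noisy wireless version is studied in [8]. The closest result to ours is due to Yao and Jafar [9]. They found the capacity for sufficiently many users of equal dimensions when all coefficients are drawn independently from a large finite field. Equivariant gains are far from that situation: they may have only a few free parameters, and their influence factors may satisfy arbitrary relations.

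We solve the high-resolution problem over the reals, with zero delay, for almost every gain within each equivariance class. No genericity is required of the symmetry or of the influence factors. The lower bound holds for all gains.

The paper proceeds as follows. Section II defines the sharing index and evaluates it for the systems of [1], and Section III formulates the problem. Sections IV and V prove the lower bound and construct a matching code. Section VI treats the infinite horizon, Section VII gives an example, and Section VIII concludes.

### Notation

We write $\mathbb N_n=\{1,\dots,n\}$ and $\|x\|_Q=x^\intercal Qx$. The Euclidean norm is $|\cdot|$, the distance from $t$ to the nearest integer is $\langle t\rangle$, and $\operatorname{len}(z)$ is the length of a binary word. Both $\log$ and the relative entropy $\mathsf D$ are in base two. Linear forms on $\mathbb R^N$ are identified with vectors. The letter $C$ denotes constants that may depend on the model and on fixed parameters, but not on $\epsilon$, $\Delta$ or the strategy.

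## II. Equivariance Classes and the Sharing Index

There are $n$ agents in $S$ sub-populations. An agent of sub-population $s$ has a state in $\mathbb R^{d_x^s}$ and an action in $\mathbb R^{d_u^s}$, and the joint state is $x=(x^1,\dots,x^n)\in\mathbb R^N$. Let $\Pi_s$ be the diagonal $n\times n$ indicator matrix of sub-population $s$.

**Definition 1 (Equivariance class).** An equivariance class is a linear space $\mathcal A$ of real $n\times n$ matrices that contains $\Pi_1,\dots,\Pi_S$ and is closed under products and transposition. A matrix between joint state or action spaces is *of class* $\mathcal A$ if each of its $(s,s')$ blocks is a sum of terms $F_{ss'}\otimes G$. Here $F_{ss'}$ is the $(s,s')$ block of some $F\in\mathcal A$, and $G$ is arbitrary.

Sums, products, transposes, inverses and limits preserve the class. The following examples correspond to the systems of [1].

- All matrices that commute with a given set of normal transformations, such as permutations, that preserve the sub-populations.
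- All polynomials in a symmetric matrix, with $S=1$.
- The deep structured class $\mathcal A_\alpha=\{\sum_sc_s\Pi_s+\alpha M\alpha^\intercal\}$. The $n\times f$ matrix $\alpha$ has rank $f$ and is block diagonal, with the influence factors of sub-population $s$ as its $s$-th block. Thus $f$ is the total number of features.

Let $\mathcal K$ be the space of gains $u=Kx$ of class $\mathcal A$. Fix a basis of $\mathcal K$, and let $\mathbb F_0$ be the field generated by its entries. A gain is *generic* if its coordinates in this basis are algebraically independent over $\mathbb F_0$. Almost every gain in $\mathcal K$ is generic, since $\mathbb F_0$ is countable.

For any gain $K$, let $K^i$ denote the rows of agent $i$. Let $E_i$ be the span of the coordinate forms of $x^i$, and put
$$W_i:=E_i+\operatorname{rowspace}K^i,\qquad \delta_i:=\dim W_i-\dim E_i .$$
Agent $i$ thus lacks $\delta_i$ linear forms.

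**Definition 2 (Sharing index).** The sharing index of $K$ is
$$\nu(K):=\min\big\{\mathbb E\dim V:\ \mathbb E\dim(V\cap W_i)\ge\delta_i\ \text{ for all } i\big\},\tag{1}$$
where $V$ ranges over finitely supported random subspaces of $\mathbb R^N$. The *linear index* is $\ell(K):=\min_D\operatorname{rank}(K-D)$, where $D$ is block diagonal with one block per agent.

The linear index is the least number of shared linear regressions from which all agents can compute their actions exactly.

### A. Structural results

The three propositions below are proved in Appendices A–C. Write
$$\Phi_y(V):=\dim V+\sum_iy_i\big(\delta_i-\dim(V\cap W_i)\big).$$

**Proposition 1 (General gains).**

(a) The minimum in (1) is attained by the uniform distribution on a finite list of subspaces, and $\nu(K)=\max_{y\ge0}\min_V\Phi_y(V)$. The maximum is attained in $[0,1]^n$.

(b) For disjoint sets of agents $I$ and $J$, we have $\operatorname{rank}K_{I,J}\le\nu(K)\le\ell(K)$, where $K_{I,J}$ is the submatrix with the rows of $I$ and the columns of $J$.

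(c) All generic gains of class $\mathcal A$ have the same index, denoted by $\nu(\mathcal A)$.

**Proposition 2 (Scalar agents).** Let all local states and actions be scalar.

(a) The number $2\nu(K)$ is the noncommutative rank of $\Theta K-K^\intercal\Theta$, where $\Theta$ is a diagonal matrix of $n$ indeterminates. In particular, it is an integer.

(b) $\ell(K)\le2\nu(K)$.

(c) If $K$ commutes with a transitive permutation group, then
$$\nu(K)=\min\{f(K),\,n/2\},\qquad f(K):=\min_{\theta\in\mathbb R}\operatorname{rank}(K-\theta \mathbf I).$$

A gain of class $\mathcal A_\alpha$ has the form $K=D+\alpha_uM\alpha_x^\intercal$. Here $D$ is the local feedback and $M$ is arbitrary. The matrices $\alpha_x$ and $\alpha_u$ arise by tensoring the $s$-th block of $\alpha$ with the identity of size $d_x^s$ and $d_u^s$, respectively. Up to scale, $\alpha_x^\intercal x$ lists the deep states.

Let $\operatorname{rk}(I)$ be the rank of the rows of $\alpha$ in $I$, and define
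$$\rho:=\max\{\operatorname{rk}(I)+\operatorname{rk}(J):I\cap J=\emptyset\}\in[f,2f].$$

**Proposition 3 (Deep structured gains).**

(a) If $\rho=2f$, then $\nu(K)=\ell(K)=\operatorname{rank}M$ for every gain of class $\mathcal A_\alpha$.

(b) If all local states and actions have dimension $d$, then $d\lfloor\rho/2\rfloor\le\nu(\mathcal A_\alpha)\le d\rho/2$. In particular, $\nu(\mathcal A_\alpha)$ equals the dimension $fd$ of the joint deep state if and only if $\rho=2f$.

## III. Problem Formulation

A number of bits per step presupposes sampling, so we work in discrete time, as in [1, Sec. IV-D]. Let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0,$$
where the $w_t$ are independent with law $\mathcal N(0,\Sigma)$. The cost is
$$J=\sum_{t=1}^T\big(\|x_t\|_Q+\|u_t\|_R\big)+\|x_{T+1}\|_Q .$$
Throughout, $Q$, $R$ and $\Sigma$ are positive definite. For a risk parameter $\lambda>0$ the criterion is $\tilde J=\frac1\lambda\ln\mathbb Ee^{\lambda J}$, and for $\lambda=0$ it is $\tilde J=\mathbb EJ$.

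Starting from $P_{T+1}=Q$, define
$$\tilde P_t=(P_t^{-1}-2\lambda\Sigma)^{-1},\qquad \Gamma_t=R+B^\intercal\tilde P_{t+1}B,$$
$$K_t=-\Gamma_t^{-1}B^\intercal\tilde P_{t+1}A,\qquad P_t=Q+A^\intercal\tilde P_{t+1}A-K_t^\intercal\Gamma_tK_t .$$

**Assumption 1.** The matrix $P_t^{-1}-2\lambda\Sigma$ is positive definite for every $t\in\mathbb N_{T+1}$.

This is the usual well-posedness condition [10], and it is automatic for $\lambda=0$. The centralized optimum $J^*$ is attained by $u_t=K_tx_t$. If the model is of class $\mathcal A$, so is every $K_t$. For $\mathcal A=\mathcal A_\alpha$ this is the deep-state sharing strategy of [1].

### A. Information structure

Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$ and a random seed that is independent of the noises. At time $t$, a coordinator broadcasts an $\mathcal F_t$-measurable word $z_t$ from a prefix-free binary codebook, which may depend on $\mathcal F_{t-1}$. Agent $i$ applies
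$$u_t^i=g_t^i(x_t^i,z_t,\mathcal F_{t-1})$$
for an arbitrary measurable $g_t^i$.

Giving the agents the entire past only strengthens the lower bound. The strategies that we construct are *memoryless*: $z_t=\phi_t(x_t)$ and $u_t^i=g_t^i(x_t^i,z_t)$.

### B. Problem statement

Following [1], we call $\tilde J-J^*$ the price of information of a strategy.

**Problem 1.** Determine the growth, as $\Delta\to0$, of
$$\mathcal R_T(\Delta):=\inf\Big\{\frac1T\sum_{t=1}^T\mathbb E\operatorname{len}(z_t):\ \tilde J-J^*\le\Delta\Big\}.$$

### C. Main challenges and contributions

There are two challenges. First, the encoder and the control laws may be arbitrarily irregular, so rank arguments alone do not give the sharp lower bound. Second, symmetry ties the entries of the gain together, so a code cannot rely on independent coefficients. Our contributions are as follows.

1. We bound the rate from below by the sharing index for every model that satisfies Assumption 1 (Theorem 1). This identifies families in which the linear sharing of [1] is optimal to leading order (Corollary 1).
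2. We construct a zero-delay modular code (Theorem 2) that attains the bound for almost every plant of every equivariance class (Theorem 3). The exceptional set can be nonempty (Remark 1).
3. We extend the rate formula to the risk-neutral average cost (Theorem 4).
4. For scalar agents, we show that the supremum of the leading-order gain of coding over linear regressions is exactly two (Corollary 1 and Section VII).

## IV. Main Results with Arbitrary Sharing

### A. Completion of squares and a volume bound

Put $e_t=u_t-K_tx_t$ and $\mathcal E=\sum_{t=1}^T\|e_t\|_{\Gamma_t}$. Let $m_t=Ax_t+Bu_t$, with $m_0=0$, and define
$$Z_t:=\prod_{s=1}^t\det(\mathbf I-2\lambda\Sigma P_s)^{1/2}\exp\big(\lambda\|x_s\|_{P_s}-\lambda\|m_{s-1}\|_{\tilde P_s}\big).$$

**Lemma 1.** Under Assumption 1, $Z_t$ is a positive $\mathcal F_t$-martingale with mean one, and
$$\mathbb E[Z_T\mathcal E]\le\tilde J-J^*\le\operatorname{ess\,sup}\mathcal E .$$

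*Proof.* Given $\mathcal F_{s-1}$, the state $x_s$ has law $\mathcal N(m_{s-1},\Sigma)$. A Gaussian integral then shows that each factor of $Z_t$ has conditional mean one. The Riccati recursion gives
$$\|x_t\|_Q+\|u_t\|_R+\|m_t\|_{\tilde P_{t+1}}=\|x_t\|_{P_t}+\|e_t\|_{\Gamma_t}.$$
Summing over $t$ yields $\tilde J-J^*=\frac1\lambda\ln\mathbb E[Z_Te^{\lambda\mathcal E}]$ for $\lambda>0$, and $\tilde J-J^*=\mathbb E\mathcal E$ for $\lambda=0$. The upper bound is immediate, and the lower bound is Jensen's inequality. ∎

We use the regularized Brascamp–Lieb inequality of Maldague [11, Thm. 1]. Let $\pi_i$ be surjective linear maps from $\mathbb R^N$ onto Euclidean spaces, and let $y\in[0,1]^n$. There is a constant $C$ such that, for all $L\ge1$ and all nonnegative integrable $h_i$ that are constant on the cubes of the integer lattice,
$$\int_{[-L,L]^N}\prod_ih_i(\pi_ix)^{y_i}dx\le C\,L^{\max_U(\dim U-\sum_iy_i\dim\pi_iU)}\prod_i\Big(\int h_i\Big)^{y_i}.\tag{2}$$
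The maximum is over all subspaces $U$ of $\mathbb R^N$.

**Lemma 2.** For every gain $K$ and positive definite $\Sigma$, there is a constant $C$ such that, for all $\epsilon\in(0,1]$, all $m\in\mathbb R^N$ and all Borel functions $g^i$, the set
$$\{x:\ |g^i(x^i)-K^ix|\le\epsilon\ \text{ for all } i\}$$
has $\mathcal N(m,\Sigma)$-measure at most $C\epsilon^{\nu(K)}$.

*Proof.* This family of sets is invariant under translation, and the suprema of the Gaussian density over the lattice cubes are summable. It therefore suffices to bound the volume inside $[-1,1]^N$. Dilate by $L=1/\epsilon$ to obtain a set $X\subset[-L,L]^N$ of the same form with tolerance one. We must show that $\operatorname{vol}X\le CL^{N-\nu(K)}$.

The volume of $X$ is the average over $\tau\in[0,1)^N$ of the number of points in $X\cap(\tau+\mathbb Z^N)$. Fix $\tau$, and let $X_\tau$ be the union of the unit cubes centered at these points. Let $\pi_i$ evaluate a basis of $W_i$.

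On these points $x^i$ takes at most $CL^{\dim E_i}$ values, and each value determines $\pi_ix$ up to a bounded error. Hence $\pi_iX_\tau$ is covered by $CL^{\dim E_i}$ lattice cubes. Apply (2) on $[-L-1,L+1]^N$, with $h_i$ the indicator of their union and with the optimal $y$ of Proposition 1(a).

For $U=V^\perp$ we have $\dim\pi_iU=\dim W_i-\dim(V\cap W_i)$. The resulting exponent of $L$ is
$$\max_V\Big[N-\dim V-\sum_iy_i\big(\delta_i-\dim(V\cap W_i)\big)\Big]=N-\nu(K).$$
This bounds $\operatorname{vol}X_\tau$, which is the number of points. ∎

**Lemma 3.** Let $(x,z)$ be a random pair with $z$ in a prefix-free codebook. Let $\beta$ be the probability that $|g^i(x^i,z)-K^ix|\le\epsilon$ for all $i$, where $\epsilon\le1$. Then, for every $m$,
$$\mathbb E\operatorname{len}(z)\ge\beta\,\nu(K)\log(1/\epsilon)-C-\mathsf D\big(\operatorname{law}(x)\,\|\,\mathcal N(m,\Sigma)\big).$$

*Proof.* Write $\mathcal N=\mathcal N(m,\Sigma)$. Kraft's inequality gives a probability distribution with $q(z)\ge2^{-\operatorname{len}(z)}$. By the chain rule,
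$$\mathsf D\big(\operatorname{law}(x,z)\,\|\,\mathcal N\otimes q\big)\le\mathsf D\big(\operatorname{law}(x)\,\|\,\mathcal N\big)+\mathbb E\operatorname{len}(z).$$
By Lemma 2, the event in question has $(\mathcal N\otimes q)$-measure at most $C\epsilon^{\nu(K)}$. Data processing bounds the left side below by $\beta\log\big(1/(C\epsilon^{\nu(K)})\big)-1$. ∎

### B. The lower bound

**Theorem 1.** Let Assumption 1 hold. As $\Delta\to0$,
$$\mathcal R_T(\Delta)\ge\frac1{2T}\sum_{t=1}^T\nu(K_t)\log\frac1\Delta-O\Big(\log\log\frac1\Delta\Big).$$

*Proof.* Take a strategy with price at most $\Delta$, and put $\kappa=\ln(1/\Delta)$. For $\epsilon\le1$, let $\tau$ be the first time at which $|e_t|>\epsilon$. Let $\gamma$ be the least eigenvalue of $R$. By Lemma 1,
$$\Delta\ge\gamma\epsilon^2\,\mathbb E[Z_\tau;\ \tau\le T].$$

Put $w=(w_0,\dots,w_T)$. Since $m_s=(A+BK_s)x_s+Be_s$, induction gives $|m_s|\le C(1+|w|)$ for $s<\tau$. Hence $Z_\tau\ge\exp(-C(1+|w|^2))$ on $\{\tau\le T\}$.

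For a suitable $C_1$ and all small $\Delta$, we have $\mathbb P(|w|^2>C_1\ln\kappa)\le1/\kappa$. Consequently, for some $C_2$,
$$\mathbb P(\tau\le T)\le\frac1\kappa+\frac{\kappa^{C_2}\Delta}{\epsilon^2}.$$
Choose $\epsilon^2=\kappa^{C_2+1}\Delta$, so that this probability is at most $2/\kappa$.

Given $\mathcal F_{t-1}$, the codebook and the control laws are fixed, and $x_t$ has law $\mathcal N(m_{t-1},\Sigma)$. Applying Lemma 3 conditionally and averaging gives
$$\mathbb E\operatorname{len}(z_t)\ge(1-2/\kappa)\,\nu(K_t)\log(1/\epsilon)-C .$$
It remains to average over $t$. ∎

For comparison, one may quantize $\ell(K_t)$ regressions with step $\epsilon$ and send their integer parts in a self-delimiting code. Then $|e_t|\le C\epsilon$, and Lemma 1 shows that the rate
$$\frac1{2T}\sum_{t=1}^T\ell(K_t)\log\frac1\Delta+O(1)\tag{3}$$
is achievable. Propositions 2 and 3 now give the following.

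**Corollary 1.** Let Assumption 1 hold. The rate (3) is optimal to leading order for every team of class $\mathcal A_\alpha$ with $\rho=2f$. The same holds for every scalar team that is equivariant to a transitive permutation group and has $f(K_t)\le n/2$ for all $t$. For every scalar team, the leading term of (3) is at most twice that of the lower bound.

## V. Main Results with Modular Sharing

### A. A gain-dependent gauge transformation

**Definition 3.** A gain $K$ is *alignable* if $K=K_0(\mathbf I+\Omega K_0)^{-1}$, where $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_n)$ and the entries of each block $\Omega_i$ are algebraically independent over the field $\mathbb Q(K_0)$ generated by the entries of $K_0$.

Different agents may have the same block. This is what makes the condition compatible with symmetry.

**Lemma 4.** Every generic gain of every equivariance class is alignable.

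*Proof.* Use one block per sub-population, with all entries of these $S$ blocks algebraically independent over $\mathbb F_0(K)$. Then $\Omega$ is of class $\mathcal A$. The determinant of $\mathbf I-\Omega K$ is a polynomial in these entries with constant term one, so it is nonzero.

Put $K_0=K(\mathbf I-\Omega K)^{-1}\in\mathcal K$. Then $K=K_0(\mathbf I+\Omega K_0)^{-1}$, and so $\mathbb F_0(K_0,\Omega)=\mathbb F_0(K,\Omega)$. This field is generated over $\mathbb F_0$ by the coordinates of $K_0$ and the entries of the $S$ blocks. The number of these generators equals its transcendence degree, so they are algebraically independent. ∎

For an alignable gain, introduce the coordinates $\xi=(\mathbf I+\Omega K_0)^{-1}x$. They satisfy
$$K^ix=K_0^i\xi,\qquad x^i=\xi^i+\Omega_iK_0^i\xi .\tag{4}$$
Let $\mathbb F$ be the field of real numbers that are algebraic over $\mathbb Q(K_0)$. Call a linear form *algebraic* if its coefficients with respect to $\xi$ lie in $\mathbb F$. Call a subspace algebraic if it is spanned by such forms. Intersections of algebraic subspaces are algebraic.

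**Lemma 5.** Let $K$ be alignable.

(a) Each $W_i$ is algebraic, and the optimal list in Proposition 1(a) can be chosen to consist of algebraic subspaces.

(b) If $U\subset W_i$ is algebraic and $\dim U\le\delta_i$, then $U\cap E_i=0$.

*Proof.* (a) By (4), $W_i$ is spanned by the components of $\xi^i$ and $K_0^i\xi$. The existence of a subspace with prescribed values of $\dim V$ and of all $\dim(V\cap W_i)$ is thus a first-order statement with parameters in $\mathbb F$. Since $\mathbb F$ is real closed, Tarski's transfer principle [12] says that such a statement holds over $\mathbb F$ whenever it holds over $\mathbb R$.

(b) The quotient $W_i/U$ has dimension at least $\dim E_i$. Take a maximal family of components of $\xi^i$ that is independent modulo $U$. Extend it by components of $K_0^i\xi$ to an independent family of size $\dim E_i$. Add these new components, one each, to the remaining components of $\xi^i$.

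This defines a zero-one matrix $\Omega'$ for which the components of $\xi^i+\Omega'K_0^i\xi$ are independent modulo $U$. Their independence is witnessed by a minor that is a nonzero polynomial in $\Omega'$ over $\mathbb F$. That polynomial cannot vanish at $\Omega_i$. By (4), the components of $x^i$ are independent modulo $U$. ∎

### B. The modular code

Three known ideas enter the construction. Almost invariant sets of monomials come from Cadambe and Jafar [13] and are also used in [9]. Alignment by rational independence comes from Motahari et al. [14]. Reduction modulo a lattice is the standard way to exploit side information [15]. Here we use many random scales, each at a fixed precision, which removes any need for Diophantine conditions on the influence factors.

**Theorem 2.** Let $K$ be alignable and $\eta>0$. For all sufficiently small $\epsilon$, there are a prefix-free Borel encoder $\phi$ and Borel decoders $g^i$ such that, for every $x\in\mathbb R^N$ and every $i$,
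$$|g^i(x^i,\phi(x))-K^ix|\le C\epsilon,\qquad \operatorname{len}\phi(x)\le(\nu(K)+\eta)\log\frac1\epsilon+C\log(2+|x|).$$

*Proof.* Write $\nu=\nu(K)$, and fix $\sigma\in(0,1)$ with $(1+\sigma)^3\nu/(1-\sigma)\le\nu+\eta$.

*Step 1: parameters.* Let $V_1,\dots,V_p$ be an algebraic optimal list, and put $k_{i,r}=\dim(V_r\cap W_i)$. Thus
$$\sum_r\dim V_r=p\nu,\qquad\sum_rk_{i,r}\ge p\delta_i .\tag{5}$$
Choose algebraic bases $\{\zeta_{r,l}\}_l$ of $V_r$ and $\{h_{i,r,k}\}_k$ of $V_r\cap W_i$. The coefficients that express each $h_{i,r,k}$ through the $\zeta_{r,l}$ form a finite subset of $\mathbb F$.

Let $G_m$ be the additive group generated by all products of at most $m$ of these coefficients, including the empty product. It is free abelian, and its rank is positive and grows at most polynomially in $m$. Hence, for some $m$, the ranks $b$ of $G_m$ and $b'$ of $G_{m+1}$ satisfy $b'\le(1+\sigma)b$. Let $\mathcal M$ and $\mathcal M'$ be $\mathbb Z$-bases of these two groups.

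For $\mu\in\mathcal M$, the form $\mu h_{i,r,k}$ is an integer combination of the forms $\mu'\zeta_{r,l}$ with $\mu'\in\mathcal M'$. Let the integer $c_0\ge1$ bound the sum of the absolute coefficients in each such combination. Put $c_1=2\cdot4^{bN}$, and fix an integer $q\ge2$ such that
$$c_1\le q^{\sigma b},\qquad\lceil\log(8c_0q)\rceil\le(1+\sigma)\log q .$$
Nothing so far depends on $\epsilon$. Let $L$ be the least integer with
$$q^{(1-\sigma)bpL}\ge\epsilon^{-1-\sigma}.\tag{6}$$

*Step 2: encoder and decoders.* The code uses scales $\Lambda_{r,a}\in[0,q^{bN}/\epsilon]$, for $r\in\mathbb N_p$ and $a\in\mathbb N_L$, to be chosen in Step 4. The encoder first sends the integer parts of the coordinates of $x$ in a self-delimiting code of length at most $C\log(2+|x|)$. For every $(r,a,\mu',l)$, it then reports which of $8c_0q$ equal subintervals of $[0,1)$ contains
$$\Lambda_{r,a}\,\mu'\zeta_{r,l}(x)\bmod1 .$$
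There are $Lb'p\nu$ such reports. By the minimality of $L$, they take at most
$$(1+\sigma)^2\nu\,bpL\log q\le(\nu+\eta)\log(1/\epsilon)+C$$
bits.

Agent $i$ outputs the coordinatewise infimum of $K^ix'$ over all $x'$ with $\phi(x')=\phi(x)$ and $(x')^i=x^i$. Each cell of $\phi$ is bounded and semialgebraic, so this decoder is Borel.

For such an $x'$, let $\tilde v$ be the orthogonal projection of $x-x'$ onto $W_i$. It lies in the $\delta_i$-dimensional space $Y_i:=W_i\cap E_i^\perp$ and has norm at most $\sqrt N$. Every form in $W_i$, including each row of $K^i$, takes the same value at $\tilde v$ as at $x-x'$. By the definition of $c_0$,
$$\langle\Lambda_{r,a}\mu h_{i,r,k}(\tilde v)\rangle\le1/(8q)\quad\text{for all } r,a,\mu,k .$$

Let $\mathcal G_i$ be the set of points of norm at most $\sqrt N+1$ in a cubic lattice of $Y_i$ with mesh $c_2\epsilon$. For a small enough constant $c_2$, the lattice point $v$ nearest to $\tilde v$ satisfies $|v-\tilde v|\le\epsilon$ and
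$$\langle\Lambda_{r,a}\mu h_{i,r,k}(v)\rangle\le1/(4q)\quad\text{for all } r,a,\mu,k .\tag{7}$$
It therefore suffices to find scales such that, for every $i$, each $v\in\mathcal G_i$ satisfying (7) has $|v|\le C\epsilon$.

*Step 3: counting lattice points.* Fix $i$, and let
$$\mathcal H_r:=\Big\{\sum_{\mu\in\mathcal M}\sum_kn_{\mu,k}\,\mu h_{i,r,k}:\ n_{\mu,k}\in\mathbb Z,\ |n_{\mu,k}|<q\Big\}.$$
These are finite sets of algebraic forms that do not depend on $\epsilon$. Distinct integer vectors give distinct forms.

For $v\in\mathcal G_i$, let $U(v)$ be the span of all $h\in\bigcup_r\mathcal H_r$ with $|h(v)|\le\epsilon$, and put $j(v)=\dim U(v)$. A form in $W_i$ that vanishes on $Y_i$ belongs to $E_i$. By Lemma 5(b), any $j\le\delta_i$ independent forms from $\bigcup_r\mathcal H_r$ therefore remain independent on $Y_i$. There are only finitely many such families, so:

- if $j(v)\ge\delta_i$, then $|v|\le C\epsilon$;
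- for $j<\delta_i$, at most $C\epsilon^{-(\delta_i-j)}$ points of $\mathcal G_i$ have $j(v)=j$.

Moreover, an element of $U(v)\cap V_r$ is determined by a fixed set of at most $j(v)$ of its coordinates in the basis $\{h_{i,r,k}\}_k$. Each coordinate takes at most $(2q)^b$ values on $\mathcal H_r$. Hence
$$\#\big(\mathcal H_r\cap U(v)\big)\le(2q)^{bj(v)}.\tag{8}$$

*Step 4: random scales.* Draw the scales independently and uniformly from $[0,q^{bN}/\epsilon]$. Fix $v\in\mathcal G_i$ with $j=j(v)<\delta_i$. The normalized Fejér kernel
$$\psi(t)=\Big|\frac1q\sum_{c=0}^{q-1}e^{2\pi\mathrm ict}\Big|^2$$
is nonnegative, and it is at least $1/2$ when $\langle t\rangle\le1/(4q)$. Its Fourier coefficients lie in $[0,1/q]$, sum to one, and vanish at frequencies of modulus $q$ or more.

For one pair $(r,a)$, the probability that (7) holds is thus at most
$$2^{bk_{i,r}}\,\mathbb E\prod_{\mu,k}\psi\big(\Lambda_{r,a}\mu h_{i,r,k}(v)\big)=2^{bk_{i,r}}\sum_{h\in\mathcal H_r}c_h\,\mathbb Ee^{2\pi\mathrm i\Lambda_{r,a}h(v)},$$
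where $0\le c_h\le q^{-bk_{i,r}}$ and $\sum_hc_h=1$. If $|h(v)|>\epsilon$, the last expectation has modulus at most $q^{-bN}$. By (8), the probability is at most
$$2^{bk_{i,r}}\big((2q)^{bj}q^{-bk_{i,r}}+q^{-bN}\big)\le c_1q^{-b(k_{i,r}-j)}.$$

Multiply over all pairs $(r,a)$. By (5) and (6), the probability that $v$ satisfies (7) is at most
$$\big(c_1q^{-b(\delta_i-j)}\big)^{pL}\le q^{-(1-\sigma)bpL(\delta_i-j)}\le\epsilon^{(1+\sigma)(\delta_i-j)}.$$
By Step 3, the union bound over all $i$ and all $v\in\mathcal G_i$ with $j(v)<\delta_i$ is at most $C\epsilon^\sigma$. This is less than one for small $\epsilon$, so suitable scales exist. ∎

### C. Solution of Problem 1

**Theorem 3.** Fix an equivariance class $\mathcal A$, a horizon $T$, a risk parameter $\lambda\ge0$, and positive definite $Q,R,\Sigma$ of class $\mathcal A$. For Lebesgue-almost every pair $(A,B)$ of class $\mathcal A$ that satisfies Assumption 1,
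$$\mathcal R_T(\Delta)=\Big(\frac{\nu(\mathcal A)}2+o(1)\Big)\log\frac1\Delta\qquad\text{as }\Delta\to0 .$$
This rate is attained by memoryless strategies.

*Proof.* Each $K_t$ is a rational function of $(A,B)$ with values in $\mathcal K$. If any pair satisfies Assumption 1, then $Q^{-1}-2\lambda\Sigma$ is positive definite. The assumption then holds near $(c\mathbf I,0)$ for small $c\ne0$.

At that point, the derivative of $K_t$ with respect to $B$ is $\dot B\mapsto-cR^{-1}\dot B^\intercal\tilde P_{t+1}$, which maps onto $\mathcal K$. Hence a nonzero polynomial in the coordinates of $K_t$ is a nonzero rational function of $(A,B)$. There are countably many polynomials over $\mathbb F_0$, so all $K_t$ are generic for almost every pair.

For such a pair, Theorem 1 gives the lower bound. For the upper bound, use Lemma 4 and apply Theorem 2 at each step. Then $|e_t|\le C\epsilon$ surely, so $\mathbb E\log(2+|x_t|)\le C$, and the price is at most $C\epsilon^2$ by Lemma 1. Take $\epsilon$ proportional to $\sqrt\Delta$, and then let $\eta\to0$. ∎

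**Remark 1 (The exceptional set).** The words "almost every" cannot be removed. Let $F$ be the adjacency matrix of a path with an even number $n\ge4$ of scalar agents. Take $T=1$, $\lambda=0$, $B=Q=R=\Sigma=\mathbf I$ and $A=-2F(\mathbf I+\omega F)^{-1}$. Then $K_1=F(\mathbf I+\omega F)^{-1}$, and (4) gives $\nu(K_1)=\nu(F)$.

We have $\nu(F)=n/2$. The cut between odd and even agents gives the lower bound, and the list $\{0,\mathbb R^n\}$ gives the upper bound. For every transcendental $\omega$, Theorems 1 and 2 therefore give the rate $(n/4+o(1))\log(1/\Delta)$.

For $\omega=0$, however, the constraint of agent $i$ confines $x^{i+1}$ to an interval of length $2\epsilon$ once $x^1,\dots,x^i$ are fixed. Lemma 2 then holds with exponent $n-1$, and the rate is at least $((n-1)/2-o(1))\log(1/\Delta)$. The optimal slope is thus discontinuous in the plant, as the degrees of freedom of an interference channel are [16].

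## VI. Infinite-Horizon Cost Function

Let $\lambda=0$ and let $(A,B)$ be stabilizable. Let $P$ be the stabilizing solution of the algebraic Riccati equation, and $K$ the optimal gain. The price is now the upper limit of the average expected cost minus $\operatorname{Tr}(P\Sigma)$. Define $\mathcal R_\infty(\Delta)$ using the upper limit of the average expected word length.

We also consider the continuous-time setting of [1]:
$$dx_t=(Ax_t+Bu_t)\,dt+\Sigma^{1/2}dw_t,\qquad x_0=0 .$$
Here $z_t$ is any progressively measurable process with values in a prefix-free codebook, and weak solutions are allowed. As in deep-state sharing, the laws are instantaneous: $u_t^i=g_t^i(x_t^i,z_t)$. The average word length then measures the resolution of the shared signal, not a number of bits per second.

**Theorem 4.** In both settings, every stabilizable pair satisfies
$$\mathcal R_\infty(\Delta)\ge\frac{\nu(K)}2\log\frac1\Delta-O\Big(\log\log\frac1\Delta\Big).$$
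If $Q$ and $R$ are of class $\mathcal A$, then $\mathcal R_\infty(\Delta)=(\nu(\mathcal A)/2+o(1))\log(1/\Delta)$ for almost every stabilizable pair of class $\mathcal A$. This rate is attained by stationary memoryless strategies.

*Proof.* Take a strategy with price at most $\Delta$, and put $e_t=u_t-Kx_t$. Its average cost is finite and $Q$ is positive definite. Hence the terminal second moment is bounded along some sequence of horizons tending to infinity. Along this sequence, completion of squares bounds the time average of $\mathbb E|e_t|^2$ by $C\Delta+o(1)$. With $\epsilon^2=\Delta\ln(1/\Delta)$, the time average of $\mathbb P(|e_t|>\epsilon)$ is then at most $C/\ln(1/\Delta)+o(1)$.

In discrete time, apply Lemma 3 given $\mathcal F_{t-1}$ and average over $t$.

In continuous time, apply it given $x_{t-1}$. As the reference law, take the Gaussian transition law over one time unit under $u=Kx$, whose covariance is fixed and positive definite. Brownian motion with an adapted drift $a$ has relative entropy at most $\frac12\mathbb E\int|a|^2$ nats with respect to Wiener measure [17]. The entropy term of Lemma 3 therefore has mean at most $C\,\mathbb E\int_{t-1}^t|e_s|^2ds$, whose time average is $O(\Delta)$. The lower bound follows in both settings.

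If $K$ is generic, use the code of Theorem 2 at all times. Then $u=Kx+e(x)$ with $|e|\le C\epsilon$, and in continuous time a weak solution exists by Girsanov's theorem. Since $A+BK$ is stable, the second moments are uniformly bounded and the price is at most $C\epsilon^2$. This gives the upper bound.

It remains to show that $K$ is almost always generic. It is of class $\mathcal A$, being a limit of finite-horizon gains. By the implicit function theorem, it is analytic on the open set of stabilizable pairs of class $\mathcal A$.

This set is connected. In discrete time, scaling $A$ towards zero preserves stabilizability and leads into the convex set where $A$ is a strict contraction. In continuous time, subtracting multiples of $\mathbf I$ leads likewise into the convex set where $A+A^\intercal$ is negative definite. At $(-\frac12\mathbf I,0)$, the derivative of $K$ with respect to $B$ maps onto $\mathcal K$. The argument of Theorem 3 now applies, with analytic functions in place of rational ones. ∎

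## VII. A Supply Chain with Many Suppliers

The example of [1] has one supplier and a sub-population of distributors. Consider instead an even number $k$ of suppliers, each forming its own sub-population. Add any number $n_0\ge2$ of distributors, with one feature and nonzero influence factors. All states and actions are scalar.

There are $f=k+1$ deep states. In two disjoint sets of agents, each supplier counts at most once and the distributors' feature can count twice. Thus $\rho=k+2$, and Proposition 3(b) gives
$$\nu(\mathcal A_\alpha)=k/2+1 .$$

No choice of linear regressions comes close for large $k$, as a parameter count in the manner of Ledermann [18] shows. Take the submatrix of a generic gain whose rows are the suppliers and one distributor, and whose columns are the suppliers and another distributor. The map from $\mathcal K$ to this submatrix is linear and onto, so its $(k+1)^2$ entries are algebraically independent. Subtracting a diagonal matrix $D$ from the gain changes at most $k$ of them.

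In a square matrix of corank $c$, the Schur complement expresses $c^2$ entries as rational functions of the others. Hence $c^2\le k$, and
$$\ell(K)\ge k+1-\sqrt k .$$

For almost every plant as in Theorem 3, the coefficients of $\frac12\log(1/\Delta)$ are as follows, whatever the number of distributors.

| Shared signal | General $k$ | $k=100$ |
|---|---|---|
| Quantized deep states | $k+1$ | 101 |
| Fewest quantized linear regressions | at least $k+1-\sqrt k$ | at least 91 |
| Modular code (optimal) | $k/2+1$ | 51 |

The ratio $\ell/\nu$ tends to two as $k\to\infty$. The factor in Proposition 2(b) and Corollary 1 is therefore sharp.

## VIII. Conclusions

For almost every equivariant linear quadratic team with nondegenerate noise and weights, the leading term of the sharing rate depends only on the equivariance class. When local dimensions agree, the deep states of [1] are generically incompressible exactly when two disjoint groups of agents each span all features. Otherwise, modular regressions do strictly better.

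The results concern a fixed team as $\Delta\to0$. The constants of the code depend on the model and may be very large, and we make no claim at moderate accuracy. The exact slope on the exceptional set remains open in general.

## Appendix A: Proof of Proposition 1

(a) There are finitely many vectors $(\dim V,\dim(V\cap W_1),\dots,\dim(V\cap W_n))$. Hence (1) is a finite linear program with integer data, and $V=\mathbb R^N$ is feasible. It has a rational optimal solution, and duality gives the formula.

If $y_i\ge1$, replacing $V$ by $V+W_i$ does not increase $\Phi_y$. The minimum may then be restricted to $V\supset W_i$, where the coefficient of $y_i$ is nonpositive. Lowering $y_i$ to one therefore does not decrease the dual objective.

(b) The row space $V$ of $K-D$ satisfies $W_i=E_i+(V\cap W_i)$, so it is feasible. This gives $\nu\le\ell$.

For the other inequality, choose $\operatorname{rank}K_{I,J}$ rows belonging to $I$ whose restrictions to $J$ are independent. Suppose that $k_i$ of them belong to agent $i$, and let $W_i'$ be their span together with $E_i$. The sum of the $W_i'$ over $i\in I$ is direct, and $W_i'$ has codimension $\delta_i-k_i$ in $W_i$. Thus
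$$\dim V\ge\sum_{i\in I}\dim(V\cap W_i')\ge\sum_{i\in I}\big(\dim(V\cap W_i)-\delta_i+k_i\big).$$
Taking expectations gives the claim.

(c) Extend $\Phi_y$ to subspaces of $\mathbb C^N$. For $y\ge0$ it is submodular:
$$\Phi_y(V+V')+\Phi_y(V\cap V')\le\Phi_y(V)+\Phi_y(V').$$
Sums of minimizers are therefore minimizers. If $V$ is a minimizer, so is its conjugate, and their sum is the complexification of a real subspace. Hence $\nu(K)$ can be computed over $\mathbb C$, and it is unchanged when a field automorphism of $\mathbb C$ is applied to $K$.

For generic $K$ and $K'$, the isomorphism $\mathbb F_0(K)\to\mathbb F_0(K')$ that matches their coordinates extends to such an automorphism. ∎

## Appendix B: Proof of Proposition 2

Agents with $\delta_i=0$ impose no constraint and contribute nothing to $\Theta K-K^\intercal\Theta$. For the others, $W_i$ is the plane spanned by the $i$-th unit vector $a_i$ and $b_i=(K^i)^\intercal$. By [19, Thms. 2.3 and 3.1], the first of which is due to Chang, Llewellyn and Vande Vate, the following three numbers are equal:

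1. the noncommutative rank of $\sum_i\Theta_{ii}(a_ib_i^\intercal-b_ia_i^\intercal)=\Theta K-K^\intercal\Theta$;
2. the maximum of $2\sum_iy_i$ over $y\ge0$ such that $\sum_iy_i\dim(V\cap W_i)\le\dim V$ for all $V$;
3. the minimum of $\dim V_1+\dim V_2$ over $V_1\subset V_2$ such that $\dim(V_1\cap W_i)+\dim(V_2\cap W_i)\ge2$ for all these planes.

The constraints in the second item also describe the rank-two Brascamp–Lieb polytope, as noted in [19].

(a) The second number is at most $2\nu(K)$ by duality. The third is at least $2\nu(K)$, because the list $\{V_1,V_2\}$ is feasible in (1).

(b) Take an optimal pair $V_1\subset V_2$. Each plane lies in $V_2$ or meets $V_1$ nontrivially. Hence $b_i\in V_2+E_i$ unless $E_i\subset V_1$, which happens for at most $\dim V_1$ agents. Adjoining their rows to $V_2$ gives a space $V$ of dimension at most $2\nu(K)$ with $b_i\in V+E_i$ for all $i$. Thus $\ell(K)\le2\nu(K)$.

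(c) The case of a multiple of the identity is trivial. Otherwise every $\delta_i$ equals one. Put $c=\min\{f(K),n/2\}$. Proposition 1(b) and the list $\{0,\mathbb R^n\}$ give $\nu(K)\le c$.

Take $y_i=c/n$. The sum $V$ of all minimizers of $\Phi_y$ is a minimizer and is invariant under the group. Hence $\dim(V\cap W_i)=k$ does not depend on $i$, and $\Phi_y(V)=\dim V+c(1-k)$.

If $k=0$, this is at least $c$. If $k=2$, then $V=\mathbb R^n$, and it equals $n-c\ge c$. If $k=1$, then $V$ contains no unit vector, since it would then contain all of them. It therefore contains $b_1-\theta a_1$ for some $\theta$, and by invariance it contains every row of $K-\theta\mathbf I$. So $\Phi_y(V)\ge f(K)\ge c$. ∎

## Appendix C: Proof of Proposition 3

(a) Choose disjoint $I$ and $J$, each of rank $f$. Then $K_{I,J}=(\alpha_u)_IM(\alpha_x)_J^\intercal$, where $(\alpha_u)_I$ and $(\alpha_x)_J$ have full column rank. Thus $\operatorname{rank}K_{I,J}=\operatorname{rank}M\ge\ell(K)$, and Proposition 1(b) applies.

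(b) There are two disjoint independent sets of rows of $\alpha$ with total size $\rho$. By the exchange property, their sizes can be made to differ by at most one. This gives disjoint independent sets $I$ and $J$ of size $\lfloor\rho/2\rfloor$. The square matrix $K_{I,J}$ is nonsingular for some $M$, and hence for every generic gain. This proves the lower bound.

For the upper bound, the matroid union theorem [20] states that
$$\rho=\min_{H\subset\mathbb N_n}\big(2\operatorname{rk}(H^c)+|H|\big).$$
Take a minimizer $H$. Let $V_1$ be spanned by the rows of $K-D$ that belong to $H^c$, and let $V_2=\operatorname{rowspace}\alpha_x^\intercal+\sum_{i\in H}E_i$. Then $V_1\subset V_2$ and
$$\dim V_1\le d\operatorname{rk}(H^c),\qquad\dim V_2=d\big(\operatorname{rk}(H^c)+|H|\big).$$
For $i\notin H$, both spaces meet $W_i$ in dimension at least $\delta_i$. For $i\in H$, we have $W_i\subset V_2$ and $\dim W_i=d+\delta_i\ge2\delta_i$. The list $\{V_1,V_2\}$ is therefore feasible, and $\nu(K)\le d\rho/2$. ∎
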